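# The Bias of Factored Optimal Transport Changes Sign at Arithmetic Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** FactoredOT estimates a squared Wasserstein distance by routing mass through $k$ hubs and measuring how far the cluster centroids move. We ask on which side of the truth it lands. For a planar Gaussian and its quarter turn, the leading bias changes sign infinitely often as the eccentricity grows: there is a zero crossing for every $m\ge1$ such that $m$ and $m+3$ both have the form $a^2+ab+b^2$. We compute the slope at each of these crossings, and the bias in closed form near the first. The proof rests on a crystallization theorem for point sets that quantize two metrics at once. For general densities in dimension $d$, we give an explicit formula for the normalized leading bias, with error $O(d^{-1/2})$.

## 1. INTRODUCTION

Optimal transport between continuous distributions is usually computed after some compression, and compression introduces a bias. The FactoredOT method of Forrow et al. [7] compresses the coupling. It computes a Wasserstein barycenter with $k$ atoms, called hubs, which splits both distributions into clusters of matching masses. It then reports the mean squared distance $\hat W_k$ between matched centroids. Its authors control the sampling error of the barycenter objective, but leave the accuracy of $\hat W_k$ open.

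We ask whether $\hat W_k$ is too small or too large. The obvious guess is "too small". This is correct for $k=1$, and by Jensen's inequality it is correct whenever the optimal map carries the source clusters onto the target clusters.

The guess is wrong, and the answer involves number theory. Let $P_0$ be a centered planar Gaussian with standard deviations $1-s$ and $1+s$ along the axes, and let $P_1$ be its quarter turn. We prove that, for $s$ near $1/2$,
$$
\lim_{k\to\infty}k\big(\hat W_k-W_2^2(P_0,P_1)\big)=\frac{16\pi}{3}\,\frac{s^2(1-2s)}{1+s}. \tag{1}
$$
The estimator overshoots when the axis ratio is slightly below $3$ and undershoots when it is slightly above. The same reversal recurs at axis ratios of about $7.19$, $13.93$, and infinitely many others.

Sections 2 and 3 give background and an overview. Section 4 relates the bias to a quantization problem with two metrics. The theorems are stated in §5 and illustrated in §6. Proofs are in the appendices.

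**Notation.** We write $\|x\|_B^2=\langle x,Bx\rangle$, $Q=[0,1]^d$, $p=d/(d+2)$ and $\|g\|_p=(\int g^p)^{1/p}$. The index $l$ ranges over $\{0,1\}$. The volume of the unit ball is $\omega_d$. A lattice is *unimodular* if its covolume is one.

## 2. BACKGROUND ON TRANSPORT AND QUANTIZATION

**Hubs.** Throughout, $P_0$ and $P_1$ are absolutely continuous probability measures on $\mathbb R^d$ with a finite moment of some order greater than two, and $W=W_2^2(P_0,P_1)$. A *$k$-hub plan* is a random triple $(X_0,Z,X_1)$ in which $X_l\sim P_l$ and $Z$ takes at most $k$ values. Put
$$
F=\sum_l\mathbb E\|X_l-Z\|^2,\qquad \hat W_k=\mathbb E\big\|\mathbb E[X_1-X_0\mid Z]\big\|^2 .
$$
Minimizing $F$ is the $k$-Wasserstein barycenter problem [1, 5]. At a minimizer, $\hat W_k$ is the quantity $\mathrm{cost}(\gamma_H)$ of [7].

A sequence of plans is *near-optimal* if $F$ is within $o(k^{-2/d})$ of its infimum. Our results hold for every such sequence. They therefore cover the estimator computed from empirical measures whenever $W_2(\hat P_l,P_l)=o(k^{-2/d})$. Indeed, gluing a plan to optimal couplings between $\hat P_l$ and $P_l$ changes $F^{1/2}$ and $\hat W_k^{1/2}$ by at most $\sum_lW_2(\hat P_l,P_l)$.

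**Quantization.** Let $g\ge0$ be integrable with a finite moment of order greater than two. Zador's theorem [9, §6] states that $\|g\|_p<\infty$ and
$$
D_k(g):=\min_{|\mathcal Z|\le k}\int\min_{z\in\mathcal Z}\|u-z\|^2g(u)\,du\sim q_d\|g\|_p\,k^{-2/d}.
$$
Here $q_1=1/12$, $q_2=5/(18\sqrt3)$ and $q_d\ge\frac d{d+2}\omega_d^{-2/d}$ [9, §8].

**Hexagons.** We use two classical facts [6], stated as Lemmas 7 and 9 in the arXiv version of [4].

- **(H1)** A convex $\nu$-gon of area $a$ has second moment at least $\kappa_\nu a^2$ about any point, where $\kappa_\nu=\frac1{2\nu}(\frac13\tan\frac\pi\nu+\cot\frac\pi\nu)$. Equality holds only for a regular polygon about its center. In particular, $\kappa_6=q_2$.
- **(H2)** In a partition of a square into convex polygons, the average number of sides is at most six.

## 3. RESULTS OVERVIEW

**Previous work.** The sampling error of the hub objective is studied in [7] and by Portales, Pauwels and Cazelles [15]. Papadakis [14] examines its approximation error numerically. Scetbon and Cuturi [16] bound the excess cost of the best coupling of transport rank $k$, and Schmidt, Halmos and Raphael [17] approximate that coupling by clustering. Beugnot et al. [2] quantize each marginal before transporting. These works concern errors other than $\hat W_k-W$, and we know of no published result on its leading constant or its sign.

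**Our contribution.** In coordinates adapted to the optimal map, the hubs quantize one density under two different metrics. The bias is then a derivative of the quantization error with respect to the metrics, plus a term that measures how far the clusters are off center. In the plane, each metric prefers a hexagonal lattice. The derivative changes sign where one lattice is hexagonal for both.

**Definition.** An integer is *Loeschian* if it equals $a^2+ab+b^2$ for some integers $a,b$. An integer $m\ge1$ is *resonant* if $m$ and $m+3$ are both Loeschian. We set $s_m=\sqrt{m/(m+3)}$.

The resonant integers begin $1,4,9,13,16,25,28,36$. They include all squares, since $a^2+3=(a-1)^2+2(a-1)+2^2$.

Several tools are borrowed. Propositions 4.2 and 4.3 adapt high-resolution quantization arguments [3, 9, 11] to our setting. The analysis of a single cell follows proofs of the hexagon theorem and its stable versions [4, 6, 10, 12]. Proving exact optimality of a slightly strained lattice by discarding telescoping terms is an idea from work on the Cauchy–Born rule [8]. The $1+O(1/d)$ bound for random lattices, rederived in Appendix G, is due to Ordentlich [13].

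## 4. THE BIAS VIA TWO METRICS

Let $T=\nabla\psi$ be the Brenier map from $P_0$ to $P_1$. Let $\phi_0$ be the convex conjugate of $\frac14\|\cdot\|^2+\frac12\psi$, and let $\phi_1=\|\cdot\|^2-\phi_0$. Both functions are convex with $2$-Lipschitz gradients. At $u=(x+Tx)/2$ we have $\nabla\phi_0(u)=x$ and $\nabla\phi_1(u)=Tx$.

Thus the Lipschitz map $\nabla\phi_l$ pushes the geodesic midpoint onto the absolutely continuous measure $P_l$. It follows that the midpoint has a density $f$. By the area formula, the matrices
$$
B_0=\nabla^2\phi_0=\mathrm{Id}-S,\qquad B_1=\nabla^2\phi_1=\mathrm{Id}+S
$$
are positive definite $f$-almost everywhere. Here $S=(DT-\mathrm{Id})(DT+\mathrm{Id})^{-1}$.

In any hub plan, we can write $X_l=\nabla\phi_l(U_l)$ with $U_l\sim f$. Define
$$
c_l(u,z)=2\big[\phi_l(z)-\phi_l(u)-\langle\nabla\phi_l(u),z-u\rangle\big],\qquad b_l(u,z)=\|\nabla\phi_l(z)-\nabla\phi_l(u)\|^2 .
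$$
Then $c_0+c_1=2\|z-u\|^2$, and $b_l\le2c_l$ by convexity and smoothness. With $a_l=\mathbb E[X_l\mid Z]$, put
$$
\mathcal E=\sum_l\mathbb E\,c_l(U_l,Z),\qquad \mathcal X=\sum_l\mathbb E\,(c_l-b_l)(U_l,Z),\qquad \mathcal M=\sum_l\mathbb E\|a_l-\nabla\phi_l(Z)\|^2 .
$$

**Proposition 4.1.** *Every plan satisfies $F=W/2+\mathcal E$. Along a near-optimal sequence,*
$$
\hat W_k-W=2\mathcal X+2\mathcal M+o(k^{-2/d}).
$$

To compute $\mathcal X$, we perturb the costs. For $|r|\le1/2$, let $c_l^r=c_l+r(c_l-b_l)\ge c_l/2$. For $f$-almost every $u$, as $z\to u$,
$$
c_l^r(u,z)\sim\|z-u\|^2_{B_l^r(u)},\qquad B_0^r=B_0(\mathrm{Id}+rS),\quad B_1^r=B_1(\mathrm{Id}-rS). \tag{2}
$$
By convexity of $c_l(u,\cdot)$, the cost $c_l^r(u,\cdot)$ is also bounded away from zero outside each neighborhood of $u$.

For a family of one or two constant positive definite matrices, define
$$
G\big((B_l)_l\big)=\liminf_{j\to\infty}j^{2/d}\min_{|\mathcal Z|\le j}\sum_l\int_Q\min_{z\in\mathcal Z}\|u-z\|_{B_l}^2\,du .
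$$
For a single matrix, Zador's theorem gives $G(B)=q_d\det(B)^{1/d}$. For a unimodular lattice $\Lambda$, let
$$
I_B(\Lambda)=\int_{\mathbb R^d/\Lambda}\min_{z\in\Lambda}\|u-z\|_B^2\,du,\qquad\text{and set}\qquad \bar G(B_0,B_1)=\inf_\Lambda\sum_lI_{B_l}(\Lambda)\ge G(B_0,B_1).
$$

**Proposition 4.2.** *Let $|\mathcal Z_k|\le k$. Suppose that $k^{-1}\sum_{z\in\mathcal Z_k}\delta_z$ converges vaguely to a measure whose absolutely continuous part has density $\theta$. Let $U_l\sim f$, let $Z_l$ take values in $\mathcal Z_k$, and let $\Omega_k$ be events whose probability tends to one. For every nonempty $\mathcal I\subset\{0,1\}$ and every Borel set $R$,*
$$
\liminf_k k^{2/d}\sum_{l\in\mathcal I}\mathbb E\big[c_l^r(U_l,Z_l);\,U_l\in R,\ \Omega_k\big]\ge\int_Rf\,G\big((B_l^r)_{l\in\mathcal I}\big)\,\theta^{-2/d}.
$$

Since $\int\theta\le1$, Hölder's inequality gives
$$
\int g\,\theta^{-2/d}\ge\|g\|_p,\qquad\text{with equality only if }\theta=g^p\Big/\!\int g^p. \tag{3}
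$$

**Proposition 4.3.** *Along a near-optimal sequence, $\limsup_k k^{2/d}\mathcal E\le\|f\,\bar G(B_0,B_1)\|_p$.*

## 5. THEORY

Let $J=\mathrm{diag}(1,-1)$. Our main result concerns area-preserving stretches of the plane.

**Theorem 1.** *Let $m$ be resonant. There are an open interval around $s_m$ and a function $b$ on it with the following property. Let $U$ have a density $f$ on $\mathbb R^2$ with a finite moment of order greater than two. For $s$ in the interval, let $P_0$ and $P_1$ be the laws of $(\mathrm{Id}-sJ)U$ and $(\mathrm{Id}+sJ)U$. Then, along every near-optimal sequence,*
$$
\lim_{k\to\infty}k(\hat W_k-W)=\|f\|_{1/2}\,b(s),\qquad\text{where}\quad b(s)=-\frac{2\sqrt m}{9}(s-s_m)+O\big((s-s_m)^2\big).
$$
*For $m=1$, we have exactly $b(s)=\dfrac{2s^2(1-2s)}{3(1+s)}$.*

For all large $k$, FactoredOT therefore overestimates just below each resonance and underestimates just above it. At the resonance, its bias is $o(1/k)$.

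The next two results explain why. Write $s=\tanh t$ and normalize the two metrics to have determinant one:
$$
M_0=e^{-tJ},\qquad M_1=e^{tJ},\qquad \Phi(t)=\bar G(M_0,M_1).
$$
A lattice $\Lambda$ is *hexagonal for $M$* if $M^{1/2}\Lambda$ is a regular hexagonal lattice.

**Proposition 5.1.** *For $t>0$, some lattice is hexagonal for both $M_0$ and $M_1$ if and only if $\tanh t=s_m$ for a resonant $m$.*

Near a resonance no lattice is hexagonal for both metrics, except at the resonance itself. Nevertheless, a lattice remains optimal among all point sets.

**Theorem 2.** *Let $m$ be resonant and $t_*=\operatorname{artanh}s_m$. The following hold for all $t$ in a neighborhood of $t_*$.*

1. *$G(M_0,M_1)=\Phi(t)$.*
2. *Let $U_0,U_1$ be uniform on $Q$, and let $Z_0,Z_1$ take values in a common set of at most $j$ points. If $j\sum_l\mathbb E\|U_l-Z_l\|_{M_l}^2\to\Phi(t)$ along a sequence $j\to\infty$, then $\sqrt j\,\mathbb E\big\|\mathbb E[U_l-Z_l\mid Z_l]\big\|\to0$.*
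3. *$\Phi$ is differentiable, and $\Phi'(t)=\frac65q_2(t-t_*)+O((t-t_*)^2)$. If $m=1$, then*
$$
\Phi(t)=\frac{1+s-s^2}{3(1+s)\sqrt{1-s^2}}.
$$

We now return to arbitrary $P_0,P_1$, with no regularity assumed of the Brenier map. In high dimension, an explicit expression determines the bias up to a small error. Put
$$
\beta_l=\det(B_l)^{1/d},\qquad \sigma=\frac{\operatorname{tr}S}{d}\cdot\frac{\beta_0-\beta_1}{\beta_0+\beta_1},\qquad \mathcal L=q_d\|f(\beta_0+\beta_1)\|_p .
$$
Let $\bar\sigma$ be the mean of $\sigma$ under the density proportional to $(f(\beta_0+\beta_1))^p$.

**Theorem 3.** *Suppose that $\bar G(B_0,B_1)\le(1+\varepsilon)q_d(\beta_0+\beta_1)$ holds $f$-almost everywhere. Along every near-optimal sequence,*
$$
\limsup_{k\to\infty}\left|\frac{k^{2/d}(\hat W_k-W)}{\mathcal L}-2\bar\sigma\right|\le4\sqrt\varepsilon+8\varepsilon .
$$
*The hypothesis always holds with $\varepsilon=0$ if $d=1$. For $d\ge3$, it always holds with*
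$$
\varepsilon=\Big(1+\frac2d\Big)\frac{2\pi/d}{\sin(2\pi/d)}-1=O(1/d).
$$

## 6. EXAMPLES

**A Gaussian and its quarter turn.** The standard planar Gaussian has $\|f\|_{1/2}=8\pi$, so Theorem 1 gives (1). The axis ratios in §1 are $(1+s_m)/(1-s_m)$ for $m=1,4,9$.

**Hubs versus the best rank-$k$ coupling.** In [7], the hub problem is a proxy for minimizing the transport cost over couplings of transport rank $k$. The two objectives differ by a factor $1/2$ in one term. That factor causes the oscillation.

To see this, consider the setting of Theorem 1. Every coupling satisfies
$$
\mathbb E\|X_0-X_1\|^2=W+(1-s^2)\,\mathbb E\|U_0-U_1\|^2 .
$$
Suppose that $U_0,U_1$ are independent given a label with $k$ values. The last expectation is then the sum of two mean conditional variances and the mean squared distance between the conditional means. Its minimum is $2D_k(f)$, and at any minimizer the conditional means agree. The centroid cost of the best rank-$k$ coupling is therefore $W-4s^2D_k(f)$, which is too small for every $s\in(0,1)$ and every $k$.

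**High dimension.** Let $P_1$ be the image of $P_0$ under a positive definite matrix $A$ with eigenvalues $e^{2t_i}$. Then
$$
\sigma=-\Big(\frac1d\sum_i\tanh t_i\Big)\tanh\Big(\frac1d\sum_it_i\Big).
$$
This is negative for a pure expansion or contraction. If three quarters of the eigenvalues equal $3$ and the rest equal $1/81$, it is a positive constant. In that case FactoredOT overestimates for every $P_0$, once $d$ and then $k$ are large.

## 7. DISCUSSION

FactoredOT is neither a lower nor an upper bound for the squared Wasserstein distance, even with unlimited data. In the plane, the sign of its bias depends on arithmetic properties of the optimal map. In high dimension, the normalized bias is given by an explicit spectral formula up to a vanishing error.

These results concern nearly global minimizers as $k\to\infty$ with $d$ fixed. They say nothing about the local minima that alternating minimization may reach. The intervals in Theorem 1 are not explicit, and we do not determine the bias between them. There it must return from negative to positive values, and we do not know whether it does so continuously or by a jump.

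## Appendix A. Proof of Proposition 4.1

With $h_l=\|\cdot\|^2-2\phi_l$, expanding the squares gives
$$
\|z-\nabla\phi_l(u)\|^2=\|u-\nabla\phi_l(u)\|^2+c_l(u,z)+h_l(z)-h_l(u).
$$
Evaluate at $(U_l,Z)$, take expectations and sum over $l$. Since $h_0+h_1=0$ and $U_0,U_1$ have the same law, we obtain $F=W/2+\mathcal E$.

Next, let $V=\sum_l\mathbb E\|X_l-a_l\|^2$. Conditioning on $Z$ gives $V=\mathcal E-\mathcal X-\mathcal M$ and
$$
F=V+\tfrac12\hat W_k+2\,\mathbb E\big\|Z-\tfrac12(a_0+a_1)\big\|^2 .
$$
Moving the hubs to $(a_0+a_1)/2$ lowers $F$ by exactly the last term. That term is therefore $o(k^{-2/d})$ along a near-optimal sequence. Comparing the two expressions for $F$ proves the claim. ∎

## Appendix B. Proof of Proposition 4.2

Set $B_l^r=\mathrm{Id}$ where $f=0$. Fix $K>0$ and let
$$
h_k(u)=\sum_{l\in\mathcal I}\min\Big\{K,\ k^{2/d}\min_{z\in\mathcal Z_k}\|u-z\|^2_{B_l^r(u)}\Big\}.
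$$
By (2) and the sentence following it, replacing the quadratic forms by $c_l^r$ changes $h_k(u)$ by $o(1)$ for $f$-almost every $u$. Since $h_k\le2K$, the quantity to be bounded is at least $\int_Rfh_k-o(1)$. Pass to a subsequence that realizes the lower limit and along which $h_k\to h$ weak-$*$ in $L^\infty$.

Let $\mu$ be the vague limit in the statement. Almost every $u_0$ is a Lebesgue point of $h$, a point of approximate continuity of each $B_l^r$, and a point at which $\mu$ has derivative $\theta(u_0)$. Fix such a point and a closed cube $C$ centered at it. Let $h_k^0$ be $h_k$ with the matrices frozen at $u_0$.

Only sites within $O(k^{-1/d})$ of $C$ affect $h_k^0$ on $C$, and there are at most $k(\mu(C)+o(1))$ of them. Add a grid of at most $C_dK^{-d/2}k|C|$ points, fine enough that every point of $C$ is within squared distance $Kk^{-2/d}$ of the grid in each frozen metric. The rescaled squared distances to the enlarged set then sum to at most $h_k^0$. The definition of $G$ gives
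$$
\liminf_k\frac1{|C|}\int_Ch_k^0\ge G\big((B_l^r(u_0))_{l\in\mathcal I}\big)\Big(\frac{\mu(C)}{|C|}+C_dK^{-d/2}\Big)^{-2/d}.
$$
For each $\eta>0$, we have $h_k\ge(1-\eta)h_k^0$ on a set that is independent of $k$ and has density one at $u_0$. Shrinking $C$ therefore yields $h\ge G\cdot(\theta+C_dK^{-d/2})^{-2/d}$ at $u_0$. Integrate against $f$ over $R$ and let $K\to\infty$. ∎

## Appendix C. Proof of Proposition 4.3

We must couple $f$ in two ways to the same discrete measure. The main point is to make the hub masses agree exactly.

**Balancing a lattice.** Fix two constant metrics, a lattice $\Lambda$ and $h>0$. Let $\pi_0,\pi_1$ be the corresponding nearest-point maps onto $h\Lambda$, and define
$$
\iota(u)=\pi_0(u)+\pi_1(u)-u .
$$
On the set $\{\pi_0=z,\ \pi_1=z'\}$, this is a point reflection that preserves $h\Lambda$ and both metrics. It maps that set onto $\{\pi_0=z',\ \pi_1=z\}$. Thus, up to null sets, $\iota$ is a measure-preserving involution with $\pi_1\circ\iota=\pi_0$.

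Given an integrable $g\ge0$, the function $g'=\min(g,g\circ\iota)$ is invariant under $\iota$, so it has the same image under $\pi_0$ and $\pi_1$. In the $l$-th coupling, send $g'$ through $\pi_l$ and send $g-g'$ through $\pi_0$. The hub masses now agree.

Since $\iota$ preserves measure and moves points by $O(h)$, approximating $g$ by a continuous function with compact support shows that $\int(g-g')\to0$ as $h\to0$. As $c_0+c_1=2\|z-u\|^2$, this remainder costs $o(h^2)$.

**Assembling the pieces.** Fix $\eta>0$. By the theorems of Lusin and Egorov, there are finitely many disjoint compact sets $K_i\subset\{f>0\}$ with these properties:

- on $K_i$, the functions $f,B_0,B_1$ are within a factor $1+\eta$ of constants $f_i,B_{0i},B_{1i}$;
- the expansion (2) with $r=0$ is uniform on $K_i$;
- the integral of $f^p$ outside $\bigcup_iK_i$ is at most $\eta$.

Write $\bar G_i=\bar G(B_{0i},B_{1i})$. Apply the construction to $f\mathbf 1_{K_i}$, with spacing $h_i$ and a unimodular lattice that attains $\bar G_i$ within a factor $1+\eta$. This uses $(|K_i|+o(1))h_i^{-d}$ hubs at most, and costs at most $(1+O(\eta)+o(1))f_i|K_i|\bar G_ih_i^2$.

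Distribute $(1-2\eta)k$ hubs in proportion to $|K_i|(f_i\bar G_i)^p$. The total cost is at most $(1+O(\eta)+o(1))\|f\bar G\|_pk^{-2/d}$.

Send the rest of $f$, in both couplings, to an optimal Euclidean quantizer with $\lfloor\eta k\rfloor$ points. By Zador's theorem, this costs at most $(2q_d\eta+o(1))k^{-2/d}$. Let $\eta\to0$. ∎

## Appendix D. Proof of Proposition 5.1

Such a lattice exists exactly when $e^{tJ}=M_1^{1/2}M_0^{-1/2}$ maps one regular hexagonal lattice onto another. Two such lattices of equal covolume differ by a rotation. With $\omega=e^{2\pi i/3}$, the condition is therefore that some orientation-preserving real-linear automorphism of $\mathbb Z[\omega]$ has singular values $e^{\pm t}$.

Write a real-linear map as $z\mapsto\alpha z+\beta\bar z$. It has determinant one and singular values $e^{\pm t}$ exactly when $|\alpha|=\cosh t$ and $|\beta|=\sinh t$. Evaluating at $1$ and $\omega$ shows that it maps $\mathbb Z[\omega]$ into itself exactly when $\alpha+\beta$ and $\sqrt{-3}\,\beta$ lie in $\mathbb Z[\omega]$.

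In terms of $a=\sqrt{-3}\,\alpha$ and $b=\sqrt{-3}\,\beta$, the requirements are
$$
a,b\in\mathbb Z[\omega],\qquad a+b\equiv0\pmod{\sqrt{-3}},\qquad |b|^2=3\sinh^2t,\qquad |a|^2=|b|^2+3 .
$$
The norms of elements of $\mathbb Z[\omega]$ are the Loeschian numbers. Hence $m=3\sinh^2t$ must be resonant, and then $\tanh t=s_m$.

Conversely, take $a,b$ with norms $m+3$ and $m$. In $\mathbb Z[\omega]/(\sqrt{-3})=\mathbb F_3$, the norm reduces to the square, so $a\equiv\pm b$. Changing the sign of $b$ if necessary gives the required congruence. ∎

## Appendix E. Proof of Theorem 2

Take $j$ sites and rescale the square to have area $j$. Let $V_l(z)$ be the $M_l$-Voronoi cell of the site $z$ within the square, and let $\nu_l(z)$ be its number of sides. For a cell of area zero, set $\nu_l(z)=6$. Put
$$
I_l(z)=\int_{V_l(z)}\|u-z\|^2_{M_l}\,du,\qquad \lambda=\Phi(t)/2 .
$$
By (H1) and Proposition 5.1, $q_2\le\lambda\le e^{|t-t_*|}q_2$. Define
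$$
w_l(z)=I_l(z)-2\lambda|V_l(z)|+\lambda+\frac{q_2^2}{20}\big(\nu_l(z)-6\big),\qquad w=w_0+w_1 .
$$
By (H2),
$$
\sum_{z,l}I_l(z)-j\,\Phi(t)\ge\sum_zw(z). \tag{4}
$$
We bound the right side from below. In Steps 1–4, $\delta_t$ denotes any quantity that tends to zero as $t\to t_*$, uniformly in the sites. The constants $c,C>0$ do not depend on $t$, $j$ or the sites.

**Step 1: a single cell.** The values of $1/\kappa_\nu$ for $\nu=3,4,5,6$ are $5.196\ldots$, $6$, $6.1783\ldots$ and $6.23538\ldots$. For every $\nu$, comparison with a disc gives $1/\kappa_\nu\le2\pi=6.28318\ldots$. Hence
$$
\frac1{\kappa_\nu}\le\frac1{q_2}+\frac{\nu-6}{20}-\frac1{500}\qquad(\nu\ne6).
$$
Applying (H1) and minimizing over the area gives
$$
w_l\ge\lambda-\frac{\lambda^2}{\kappa_{\nu_l}}+\frac{q_2^2}{20}(\nu_l-6)\ge\frac{q_2^2}{500}\mathbf 1_{\nu_l\ne6}-\delta_t . \tag{5}
$$

Suppose that $w_l(z)\le\eta$, where $\eta\to0$ and $t\to t_*$. Then eventually $\nu_l=6$, and (H1) forces $|V_l|\to1$ and $I_l\to q_2$. Convex sets with area near one and bounded second moment about the origin are uniformly bounded. By compactness and the equality case of (H1), every limit of $V_l(z)-z$ is a hexagon of unit area, centered at the origin and regular for $M_l(t_*)$.

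**Step 2: local convexity.** Let $\mathcal H$ be the set of unimodular lattices that are hexagonal for both metrics at $t_*$. Fix $\Lambda\in\mathcal H$, and let $N_l$ be its six shortest vectors for $M_l(t_*)$. Let $\Pi$ consist of all sums of at most $i$ elements of $N_1$, with $i$ large enough that $N_0\subset\Pi$. Put $\Pi'=\Pi+N_1$.

Suppose that the sites around $z$ are $z+x_v$ for $v\in\Lambda$, with $x_0=0$ and $x_v$ close to $v$. Consider
$$
\tilde w(z)=w_0(z)+\frac1{|\Pi|}\sum_{v\in\Pi}w_1(z+x_v).
$$
Away from the boundary of the square, each cell involved is cut out by six bisectors. Thus $\tilde w(z)=\Psi(x)$, where $\Psi=\Psi_\Lambda$ is analytic in $x=(x_v)_{v\in\Pi'}$ and in the parameters $(t,\lambda)$. We claim that its Hessian in $x$ is positive definite at $x_v=v$, $t=t_*$, $\lambda=q_2$.

Cut a nearly regular cell, in its own metric, into twelve right triangles with apex at the site. A triangle with area $a$ and apex angle $\alpha$ has second moment $a^2/\tau(\alpha)$, where
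$$
\tau(\alpha)=\frac{3\sin2\alpha}{4+2\cos2\alpha}.
$$
Since $12\tau(\pi/6)=1/q_2$, at $\lambda=q_2$ we have
$$
w_l=\sum\frac{(a-q_2\tau(\alpha))^2}{\tau(\alpha)}+q_2^2\Big(12\tau(\pi/6)-\sum\tau(\alpha)\Big),
$$
where the sums run over the twelve triangles. The angles sum to $2\pi$, and $\tau''(\pi/6)<0$. So at the regular cell, $w_l$ has zero gradient and a nonnegative Hessian. A null direction preserves all twelve angles and areas to first order. It is therefore an infinitesimal rigid motion of the site and its six neighbors.

Now take a null direction for $\Psi$. The neighborhoods of $N_1$-adjacent points share at least two points, so the rigid motions for $l=1$ all coincide. As $x_0=0$, the direction has the form $v\mapsto Kv$ on $\Pi'$, with $M_1K$ antisymmetric. The term $w_0$ forces $M_0K$ to be antisymmetric too. Antisymmetric $2\times2$ matrices form a line and $M_0,M_1$ are not proportional, so $K=0$. This proves the claim.

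In particular, the points of $\mathcal H$ are isolated. They form a closed subset of the circle of unimodular lattices hexagonal for $M_0(t_*)$, so $\mathcal H$ is finite.

By continuity, $\Psi$ is uniformly strictly convex on a fixed neighborhood of $x_v=v$ for all $t$ near $t_*$. On linear configurations $x_v=Lv$, the definition of $\lambda$ gives
$$
\Psi(L)\ge2\lambda(\det L-1)^2\ge0 . \tag{6}
$$
Let $L_t$ minimize $\Psi$ among linear configurations in this neighborhood. It tends to the identity as $t\to t_*$. With $\xi(v)=x_v-L_tv$, convexity gives
$$
\Psi(x)\ge\Psi(L_t)+\ell_t(\xi)+c\|\xi\|^2 . \tag{7}
$$
Here $\ell_t$ is the differential of $\Psi$ at $L_t$. It has norm at most $\delta_t$ and vanishes on linear maps.

**Step 3: regular sites.** Call a site *defective* if some $w_l(z)>\eta$, or if one of its cells touches the boundary of the square. Join two sites when their $M_1$-cells share a side. Call a site *regular* if no defective site lies within graph distance $\rho$ of it. Let $n_{\rm irr}$ be the number of sites that are not regular.

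Given $R$ and $\epsilon$, we can fix $\eta$ and $\rho$ so that the following holds for $t$ near $t_*$. Each regular site $z$ has a *type* $\Lambda\in\mathcal H$. For every $v\in\Lambda$ with $\|v\|\le R$, there is exactly one site $z_v$ within $\epsilon$ of $z+v$, and it is not defective. No other site lies within $R-1$ of $z$.

To prove this, take any sequence of regular sites with $\eta\to0$, $\rho\to\infty$ and $t\to t_*$, and translate them to the origin. By Step 1, along a subsequence the $M_1$-cells at each bounded graph distance converge to regular unit hexagons centered at their sites. Adjacent cells share a side, so the limits form a hexagonal tiling, whose centers are a lattice $\Lambda$. These cells eventually cover any fixed ball, which leaves no room there for other sites. The $M_0$-cell of the origin converges to that of $\Lambda$, which is regular by Step 1. Hence $\Lambda\in\mathcal H$, as required.

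Choose $R$ large and $\epsilon$ small, depending only on $\mathcal H$ and the sets $\Pi'$. Then (7) applies at each regular site, and types are unique. Moreover, regular sites within $R/2$ of each other have the same type, and $(z_v)_{v'}=z_{v+v'}$ for $v,v'\in\Pi'$ whenever $z$ and $z_v$ are regular.

By (5), a site with some $w_l>\eta$ satisfies both $w\ge\eta/2$ and $w\ge c\nu_1-C$, and therefore $w\ge c\nu_1$. The other defective sites have a nearly regular cell touching the boundary, so there are $O(\sqrt j)$ of them. Sites that are not defective have degree six, so $n_{\rm irr}\le C\sum_{\rm defective}\nu_1$. Together these bounds give
$$
\sum_{\rm defective}w\ge c\,n_{\rm irr}-C\sqrt j . \tag{8}
$$

**Step 4: summation.** In $\sum_{\rm regular}\tilde w$, each $w_l(z)$ appears with a weight in $[0,1]$. The weight is zero at defective sites, and it is one at all but $Cn_{\rm irr}$ sites. Since $w_l\ge-\delta_t$,
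$$
\sum_zw\ge\sum_{\rm regular}\tilde w+\sum_{\rm defective}w-\delta_t\,n_{\rm irr}. \tag{9}
$$

Let $\mathcal Z_\Lambda$ be the set of regular sites of type $\Lambda$. Put $\xi_z(v)=z_v-z-L_tv$ and $\Xi(v)=\sum_{z\in\mathcal Z_\Lambda}\xi_z(v)$. The map $z\mapsto z_v$ is injective, and it sends all but at most $n_{\rm irr}$ elements of $\mathcal Z_\Lambda$ into $\mathcal Z_\Lambda$. Summing the identity $\xi_z(v+v')=\xi_z(v)+\xi_{z_v}(v')$ therefore gives
$$
\Xi(v+v')=\Xi(v)+\Xi(v')+O(n_{\rm irr}).
$$
So on $\Pi'$, the function $\Xi$ is within $O(n_{\rm irr})$ of a linear map. Hence $|\ell_t(\Xi)|\le\delta_t\,n_{\rm irr}$.

Combine this with (4), (7), (8) and (9). For $t$ close enough to $t_*$, the terms $\delta_t\,n_{\rm irr}$ are absorbed by (8), and
$$
\sum_{z,l}I_l(z)-j\,\Phi(t)\ge c\,n_{\rm irr}+c\sum_{\rm regular}\|\xi_z\|^2+\sum_{\Lambda\in\mathcal H}|\mathcal Z_\Lambda|\,\Psi_\Lambda(L_t)-C\sqrt j . \tag{10}
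$$
By (6), the first three terms on the right are nonnegative. Dividing by $j$ gives $G\ge\Phi$, which proves part 1.

**Step 5: centroids.** Fix $t$ and take a sequence as in part 2, rescaled as above. By adding unused sites, we may assume there are exactly $j$. Sending each point to its nearest site can only lower the cost, so the left side of (10) is $o(j)$.

By (10), all but $o(j)$ sites have cells within $o(1)$ of the Voronoi cells of a lattice $L_t\Lambda$ with $\Psi_\Lambda(L_t)=0$. By (6), these lattices are unimodular. The cells in question therefore cover all but $o(j)$ of the area, and their centroids are within $o(1)$ of their sites.

Let $Z_l^*$ be the site nearest to $U_l$ for $M_l$. By part 1,
$$
\mathbb E\big[\|U_l-Z_l\|_{M_l}^2-\|U_l-Z_l^*\|_{M_l}^2\big]\to0 .
$$
In each of the cells above, the two smallest squared distances to sites differ by at least $h$ outside a set of area $O(h)$. Hence $\mathbb P(Z_l\ne Z_l^*)\to0$. By Cauchy–Schwarz, uniformly over functions $y$ with $\|y\|\le1$,
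$$
\mathbb E\langle y(Z_l),U_l-Z_l\rangle=\mathbb E\langle y(Z_l^*),U_l-Z_l^*\rangle+o(1)=o(1).
$$
Taking the supremum over $y$ proves part 2.

**Step 6: the lattice value.** A planar lattice cell has at most six sides. Step 1 therefore shows that, for $t$ near $t_*$, every nearly minimizing lattice lies near $\mathcal H$. Thus $\Phi=\min_{\Lambda\in\mathcal H}\Phi_\Lambda$, where $\Phi_\Lambda(t)$ is the minimum of $\sum_lI_{M_l}(L\Lambda)$ over $L\in SL_2(\mathbb R)$ near the identity. By Step 2 and the implicit function theorem, this local minimizer is unique and $\Phi_\Lambda$ is analytic.

Consider a unimodular lattice whose Gram matrix is proportional to $\begin{pmatrix}1&x\\x&1\end{pmatrix}$, with $0\le x<1$. Adding the moments of the twelve right triangles gives its second moment:
$$
\mathcal R(x)=\frac{1+x-x^2}{6(1+x)\sqrt{1-x^2}},\qquad \frac{\mathcal R'(x)}{\mathcal R(x)}=\frac{x(2x-1)}{(1+x-x^2)(1-x^2)}. \tag{11}
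$$

Equip the metrics of determinant one with the hyperbolic distance $\log\lambda_{\max}(M^{-1}M')$. For a fixed lattice, at distance $D$ from a metric for which it is hexagonal, the second moment is
$$
q_2\big(1+\tfrac3{10}D^2+O(D^3)\big).
$$
Indeed, the rotational symmetry of the lattice makes the quadratic term isotropic. Its coefficient follows from (11) along the unit-speed geodesic $x=\tanh(\operatorname{artanh}\frac12+D)$, because $\mathcal R''/\mathcal R=16/15$ and $dx/dD=3/4$ at $x=1/2$.

The metrics $L^\top M_0(t)L$ and $L^\top M_1(t)L$ are at distance $2t$ from each other. By the triangle inequality, their distances to $M_0(t_*)$ and $M_1(t_*)$, respectively, sum to at least $2|t-t_*|$. For $L=\mathrm{Id}$, both distances equal $|t-t_*|$. Therefore
$$
\Phi_\Lambda(t)=2q_2+\tfrac35q_2(t-t_*)^2+O(|t-t_*|^3).
$$
A minimum of finitely many analytic functions coincides with one of them on each sufficiently small one-sided neighborhood of $t_*$. This gives the differentiability of $\Phi$ and the expansion of $\Phi'$.

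Finally, let $m=1$, so that $M_0^{-1}M_1=\mathrm{diag}(3,1/3)$ at $t_*$. Take $\Lambda\in\mathcal H$, and let $\pm v_1,\pm v_2,\pm v_3$ be its shortest vectors for $M_0$. Their squared length is $\mu=2/\sqrt3$, and $\sum_iv_iv_i^\top=\frac32\mu M_0^{-1}$. Hence $\sum_i\|v_i\|^2_{M_1}=5\mu$.

Each $\|v_i\|^2_{M_1}/\mu$ is a positive Loeschian number, so these ratios are $1,1,3$. The vector with ratio $3$ must lie on the first axis, and this determines $\Lambda$. Thus $\mathcal H$ has one element, and the minimizing lattice is unique for $t$ near $t_*$.

That lattice is therefore invariant under the eight symmetries of the square, which preserve or exchange $M_0$ and $M_1$. It must be $\mathbb Z^2$ or its rotation by $45^\circ$. The former has rectangular cells, so it is the latter. Its two Gram matrices have $x=\pm s$, so $\Phi(t)=2\mathcal R(s)$. ∎

## Appendix F. Proof of Theorem 1

Here $S=sJ$, the midpoint has density $f$, and $c_l(u,z)=\|z-u\|_{B_l}^2$. It suffices to argue along subsequences, so we may assume that the normalized counting measures of the hubs converge vaguely.

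**The term $\mathcal X$.** Since $\mathrm{Id}\pm sJ=\sqrt{1-s^2}\,e^{\pm tJ}$, part 1 of Theorem 2 gives, for small $r$,
$$
g(r):=G(B_0^r,B_1^r)=\bar G(B_0^r,B_1^r)=\sqrt{(1-s^2)(1-r^2s^2)}\;\Phi\big(t-\operatorname{artanh}(rs)\big).
$$
Propositions 4.2 and 4.3, together with (3), yield
$$
k\mathcal E\to\|f\|_{1/2}\,g(0),\qquad \liminf_k k(\mathcal E+r\mathcal X)\ge\|f\|_{1/2}\,g(r).
$$
Letting $r\to0$ from both sides gives
$$
k\mathcal X\to\|f\|_{1/2}\,g'(0)=-\|f\|_{1/2}\,s\sqrt{1-s^2}\,\Phi'(t).
$$

**The term $\mathcal M$.** Put $\zeta_l=\sqrt k\,(U_l-Z)$, so that $k\mathcal M=\sum_l\mathbb E\|B_l\mathbb E[\zeta_l\mid Z]\|^2$. The lower bound of Proposition 4.2 is attained at $r=0$, which has three consequences.

- By (3), the limiting hub measure has density $\theta=\sqrt f/\int\sqrt f$.
- Applying the bound to a square $R$ and to its complement gives $\sum_l\mathbb E[\|\zeta_l\|^2_{B_l};\,U_l\in R]\to g(0)\int_Rf/\theta$.
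- The bound survives the removal of any event of vanishing probability, so $\|\zeta_l\|^2$ is uniformly integrable.

By the last point, it suffices to prove that $\mathbb E\langle y_k(Z),\zeta_l\rangle\to0$ for all functions with $\|y_k\|\le1$. Along a subsequence, $\mathbb E[\langle y_k(Z),\zeta_l\rangle\mid U_l=u]$ converges weakly in $L^2(f)$ to some function $v$. We show that $v=0$.

Let $u_0$ be a Lebesgue point of $f$, $\sqrt f$ and $fv$, with $f(u_0)>0$. By a diagonal argument, choose squares $R_k$ centered at $u_0$ that shrink slowly enough for the following to hold. The square $R_k$ contains $j\sim k\theta(u_0)|R_k|\to\infty$ hubs, and
$$
\sum_l\mathbb E\big[\|\zeta_l\|_{B_l}^2\mid U_l\in R_k\big]\to\frac{g(0)}{\theta(u_0)},\qquad \mathbb E\big[\langle y_k(Z),\zeta_l\rangle\mid U_l\in R_k\big]\to v(u_0).
$$
Moreover, $\mathbb P(Z\notin R_k\mid U_l\in R_k)\to0$ for both values of $l$.

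Condition on $U_l\in R_k$ and rescale $R_k$ to $Q$. After discarding mass $o(1)$, the hubs lie in $Q$ and the law of $U_l$ is dominated by the uniform law. Send the missing mass to a grid of $o(j)$ points, fine enough that this costs $o(1/j)$. Part 2 of Theorem 2 applies to the resulting plans. By Cauchy–Schwarz, these modifications do not affect the limit $v(u_0)$. Hence $v(u_0)=0$, and $k\mathcal M\to0$.

**Conclusion.** Proposition 4.1 now gives the limit, with
$$
b(s)=-2s\sqrt{1-s^2}\,\Phi'(t).
$$
We have $t-t_*=(s-s_m)/(1-s_m^2)+O((s-s_m)^2)$ and $s_m/\sqrt{1-s_m^2}=\sqrt{m/3}$. By part 3 of Theorem 2, the slope of $b$ at $s_m$ is $-\frac{12}5q_2\sqrt{m/3}=-\frac29\sqrt m$, with the stated remainder. For $m=1$, substituting $\Phi'(t)=2(1-s^2)\mathcal R'(s)$ and using (11) gives the closed form. ∎

## Appendix G. Proof of Theorem 3

We have $|\mathcal X|\le\mathcal E$ and $\mathcal M\le2\mathcal E$. Pass to a subsequence along which the normalized hub counting measures converge vaguely and
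$$
k^{2/d}(\mathcal E,\mathcal X,\mathcal M)/\mathcal L\to(e,x,y).
$$
Proposition 4.3 gives $e\le1+\varepsilon$.

**The term $\mathcal X$.** Let $\bar s=\operatorname{tr}S/d$. The inequality $\log(1+h)\ge h-h^2$ for $|h|\le1/2$, followed by Jensen's inequality, gives
$$
\sum_l\det(B_l^r)^{1/d}\ge\beta_0\exp(r\bar s-r^2)+\beta_1\exp(-r\bar s-r^2)\ge(\beta_0+\beta_1)\exp(r\sigma-r^2).
$$
Apply Proposition 4.2 to each $l$ separately and add the results. Then use (3), and Jensen's inequality once more:
$$
e+rx\ge\exp(r\bar\sigma-r^2)\ge1+r\bar\sigma-r^2 .
$$
Thus $|x-\bar\sigma|\le\varepsilon/r+r$ for all $0<r\le1/2$. Optimizing over $r$ gives $|x-\bar\sigma|\le2\sqrt\varepsilon+2\varepsilon$.

**The term $\mathcal M$.** The function $z\mapsto\mathbb E[c_l(U_l,z)\mid Z]$ has gradient $2(\nabla\phi_l(z)-a_l)$, which is $4$-Lipschitz. The gradient step $Z_l=Z-\frac12(\nabla\phi_l(Z)-a_l)$ therefore satisfies
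$$
\sum_l\mathbb E\,c_l(U_l,Z_l)\le\mathcal E-\mathcal M/2 .
$$
With probability tending to one, $\|Z_l-Z\|\le k^{-1/(2d)}$. Moving only the hubs that satisfy this bound does not change the vague limit of the counting measures. Proposition 4.2, applied to each $l$ on this event, and (3) give $e-y/2\ge1$. Hence $y\le2\varepsilon$, and Proposition 4.1 yields the stated estimate.

**The value of $\varepsilon$.** For $d=1$, take $\Lambda=\mathbb Z$. For $d\ge3$, draw a unimodular lattice $\Lambda$ from Haar measure. Siegel's theorem [18] states that $\mathbb E\sum_{v\in\Lambda\setminus\{0\}}h(v)=\int h$ for every continuous $h$ with compact support.

Let $u$ be uniform modulo $\Lambda$. Let $N$ count the lattice points in $u+K$, where $K$ is an ellipsoid of volume $a$. Then
$$
\mathbb EN=a,\qquad \mathbb EN^2=\mathbb E\sum_{v\in\Lambda}|K\cap(K+v)|=a+a^2,
$$
so $\mathbb P(N=0)\le1/(1+a)$ by Cauchy–Schwarz. Integrating this tail bound gives, for every $B$,
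$$
\mathbb E\,I_B(\Lambda)\le\det(B)^{1/d}\omega_d^{-2/d}\int_0^\infty\frac{dh}{1+h^{d/2}}\le\Big(1+\frac2d\Big)\frac{2\pi/d}{\sin(2\pi/d)}\,q_d\det(B)^{1/d}.
$$
Adding the bounds for $B_0$ and $B_1$ proves the hypothesis with the stated $\varepsilon$. ∎
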